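\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newenvironment{proof}[1][Proof]{\par\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\par\medskip}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Var}{\mathop{\rm Var}}
\newcommand{\dto}{\stackrel{d}{\rightarrow}}

\begin{document}

\title{The Price of Wilks' Theorem in $K$-sample Tests\\ Based on $U$-statistics of Bounded Degree}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
Some $K$-sample tests are consistent against general alternatives and yet have a chi-square null limit. We show that this limit by itself restricts local power. Suppose that, under the null hypothesis, a statistic equals a $K$-sample $U$-statistic of bounded degree up to $o_p(1)$. The kernel, the sample space and the null distribution may change arbitrarily with $n$, and no moments are assumed. If the null limit is $\chi^2_r$, then the same limit holds under all root-$n$ alternatives whose scores are bounded and satisfy $r$ linear equations. As a consequence, for balanced samples in dimension at least two, no such test that uses only interpoint distances, treats the samples symmetrically and has $K-1$ degrees of freedom can detect a root-$n$ location shift of the standard normal distribution. Under second moment and non-degeneracy conditions, we also find the local limit of the jackknife empirical likelihood test of Sang, Dang and Zhao. Its detection rate is $n^{-1/4}$. A modification keeps Wilks' theorem and attains any prescribed rate slower than $n^{-1/2}$, which is the best possible in this class.

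\vskip.2cm
\noindent {\bf Keywords:} $K$-sample test, Wilks' theorem, $U$-statistic, Local power, Jackknife empirical likelihood, Energy distance.

\vskip.2cm
\noindent {\textit{MSC 2020 subject classification}: 62G10, 62G20, 60F05}
\end{abstract}

\section{Introduction}
\noindent
Three things are commonly asked of a test for the equality of $K$ distributions. It should be consistent against every alternative, its critical value should come from a table, and it should detect a departure of order $n^{-1/2}$ in any fixed direction. For continuous univariate data, the Cram\'er--von Mises test (\cite{Kiefer}) does all three. For multivariate data, many tests are built on the following distance (\cite{SR}).

\begin{definition}[Energy distance]
Let $F$ and $G$ be distributions on $\R^d$ with finite means. Their energy distance is
$$\mathcal E(F,G)=-\iint\|x-y\|\,d(F-G)(x)\,d(F-G)(y).$$
\end{definition}
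It is positive unless $F=G$. The tests of Rizzo and Sz\'ekely (\cite{RS}) and Dang {\em et al.} (\cite{Dang}) estimate the Gini covariance
\begin{equation}\label{S}
S=\sum_{j<k}\hat\alpha_j\hat\alpha_k\,\mathcal E(F_j,F_k),
\end{equation}
where $F_k$ is the $k$th population and $\hat\alpha_k$ is its share of the pooled sample. These tests have the first and third properties. Their null limits depend on the unknown distribution, so they are calibrated by permutation, as are recent variants (\cite{HJ}).

Empirical likelihood (\cite{Owen}) and jackknife empirical likelihood (JEL, \cite{Jing}) have been used to obtain tabulated critical values; see \cite{Liu,Wan}, and \cite{BG} for a related construction. Sang, Dang and Zhao (\cite{Sang}) observed that the null hypothesis holds if and only if the $K$ within-sample mean distances all equal the pooled mean distance. Applying JEL to these finitely many equations, they obtained an omnibus test with a $\chi^2_{K-1}$ limit. In their simulations the test is strong against scale differences and very weak against location differences. They suggested that the weakness comes from the way the likelihood weights are fitted. This raises the question whether better equations could keep Wilks' theorem and remove the weakness. One might try other kernels, higher degrees, or bandwidths and weights that change with $n$.

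We prove that this is impossible as long as the statistic is, under the null hypothesis, a $U$-statistic of bounded degree up to $o_p(1)$. Such an expansion is what the usual proof of Wilks' theorem establishes. If the limit is $\chi^2_r$, then the test is blind to all root-$n$ alternatives with bounded scores that are orthogonal to a space of dimension at most $r$ (Theorem \ref{main}). Nothing is assumed about the kernel except measurability. The loss of location power then follows from invariance, for spherical populations and too few degrees of freedom (Corollary \ref{location}). A finite bound also holds for any other tabulated law that is bounded below and has an exponential moment, provided the table is valid at one finitely supported population (Corollary \ref{table}). Finally, under second moment and non-degeneracy conditions, we determine the local limit of the JEL test and give a modification that comes as close to the root-$n$ rate as Theorem \ref{main} permits (Theorem \ref{jel}).

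The closest general result is due to Janssen (\cite{Janssen}). He showed that the power of any goodness-of-fit test is nearly flat on a ball of local alternatives, apart from a finite-dimensional space. The dimension there grows with the radius of the ball and with the accuracy required, so the result applies equally to the energy test. In our theorem the limiting power is exactly flat, the radius tends to infinity, and the dimension is bounded by the degrees of freedom. Zero Pitman efficiency is known for particular families, such as tests based on geometric graphs (\cite{Bhat}).

For a fixed square-integrable kernel, our conclusion can be read from the Wiener chaos limit of $U$-statistics (\cite{DM}). For changing kernels, there are limit theorems for polynomials in Gaussian or other fixed i.i.d.\ variables (\cite{PT,HMP}), and for degenerate $U$-statistics under fourth moment conditions (\cite{deJong,DP}). These do not cover arbitrary kernels. Indeed, $\chi^2_r$ is infinitely divisible, so it can arise as a limit of i.i.d.\ sums with no Gaussian quadratic form behind it. We work instead with a coupling of all local alternatives, under which the statistic becomes a random polynomial in the score.

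Section 2 states the main theorem and its consequences. Section 3 treats the JEL test, and Section 4 compares its limiting power with published simulations. Section 5 concludes. The proofs are collected in the Appendix.

\section{$K$-sample tests with a chi-square limit}
Let $X^k_1,\dots,X^k_{n_k}$, $k=1,\dots,K$, be independent random samples from $F_1,\dots,F_K$. Put $n=n_1+\dots+n_K$ and $\hat\alpha_k=n_k/n$. The hypothesis is
$$H_0:\ F_1=\dots=F_K.$$
Throughout, $K\ge2$ is fixed and $\min_kn_k\to\infty$. We write $P_0$ for the law of the data when every $F_k$ equals $F$. Unless stated otherwise, the sample space is an arbitrary measurable space, and both it and $F$ may depend on $n$.

\subsection{Polynomial statistics}
\begin{definition}
A function of the data has \emph{degree at most $m$} if it is a finite sum of real measurable functions, each depending on at most $m$ observations. It is a \emph{polynomial statistic} if it is also unchanged by permutations within each sample. A sequence $T_n$ is \emph{asymptotically polynomial} if $T_n-T_n^*\to0$ in $P_0$-probability for some polynomial statistics $T_n^*$ whose degrees are bounded in $n$.
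\end{definition}
All $K$-sample $U$-statistics and $V$-statistics are polynomial statistics, and so are their sums and products. The approximation $T_n^*$ may depend on $F$. Hence any likelihood ratio, score or Wald statistic that equals a non-random quadratic form in $U$-statistics of bounded degree, up to $o_p(1)$, is asymptotically polynomial. For the JEL statistic of \cite{Sang}, this expansion is (\ref{expansion}) below.

\subsection{Local power}
Let $H$ be the Hilbert space of scores $h=(h_1,\dots,h_K)$ with $h_k\in L^2(F)$ and $\int h_k\,dF=0$, normed by $\|h\|_2^2=\sum_k\int h_k^2\,dF$. Put $\|h\|_\infty=\max_k\sup_x|h_k(x)|$. When $\|h\|_\infty\le\min_k\sqrt{n_k}$, let $P_h$ be the law of the data under
$$dF_k=\big(1+n_k^{-1/2}h_k\big)\,dF,\qquad k=1,\dots,K.$$
For a positive integer $r$, consider the following conditions.
\begin{itemize}
\item \textbf{C1.} $T_n$ is asymptotically polynomial.
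\item \textbf{C2.} Under $P_0$, $T_n\dto T$, and for some $c>0$ one of the following holds:
\begin{itemize}
\item[(a)] $T\ge0$, $\E e^{cT}<\infty$ and $\liminf_{t\downarrow0}t^{-r/2}P(T\le t)>0$;
\item[(b)] $\E e^{cT^2}<\infty$ and $r=1$.
\end{itemize}
\end{itemize}
Condition \textbf{C2} concerns only the limit law. Part (a) holds for $\chi^2_r$ and for any positively weighted sum of $r$ independent $\chi^2_1$ variables. Part (b) holds for a normal limit.

\begin{theorem}\label{main}
Under \textbf{C1} and \textbf{C2}, there are subspaces $V_n\subset H$ of dimension at most $r$ and numbers $C_n\to\infty$ such that
$$T_n\dto T\quad\text{under }P_{h^{(n)}}$$
for every sequence of scores with $h^{(n)}\perp V_n$ and $\|h^{(n)}\|_\infty\le C_n$. In particular, if $T\sim\chi^2_r$, the test that rejects when $T_n>\chi^2_r(1-\alpha)$ has limiting power $\alpha$ against all these alternatives.
\end{theorem}
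\begin{proof}See the Appendix.\end{proof}

The dimension $r$ is attained by a Neyman smooth statistic with $r$ components. For the first two consequences we add
\begin{itemize}
\item \textbf{C3.} $F$ is a fixed distribution on $\R^d$, and $\hat\alpha_k\to\alpha_k>0$ for every $k$.
\end{itemize}

\begin{corollary}\label{rate}
Assume \textbf{C1}--\textbf{C3}, and let $F$ have infinite support and a finite mean. Then there are alternatives with $dF_k/dF\to1$ uniformly and $nS\to\infty$ under which $T_n\dto T$.
\end{corollary}
Thus no such test attains the rate $n^{-1/2}$ for the distance $S^{1/2}$. For tests based on distances, we can name some of the alternatives that are lost.

\begin{corollary}\label{location}
Assume \textbf{C1}--\textbf{C3}. Let $F$ be spherically symmetric with finite Fisher information for location, and let $T_n$ depend only on the interpoint distances and the sample labels. Suppose that either
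\begin{itemize}
\item[(i)] $r<d$; or
\item[(ii)] $r<(K-1)d$, $n_1=\dots=n_K$, and $T_n$ is unchanged by relabelling the samples.
\end{itemize}
Then $T_n\dto T$ under $F_k=F(\cdot-\delta_k/\sqrt n)$, for all $\delta_1,\dots,\delta_K\in\R^d$.
\end{corollary}
The inequality in (ii) holds for $r=K-1$ whenever $d\ge2$. It is sharp: at the standard normal distribution, $\sum_kn_k\|\bar X^k-\bar X\|^2$ has the limit $\chi^2_{(K-1)d}$ and detects every location contrast.

Replacing the chi-square table by another one does not help if the table must also serve for data with ties.

\begin{corollary}\label{table}
Let $T$ be bounded below, with $\E e^{cT}<\infty$ for some $c>0$. Suppose that \textbf{C1} holds and $T_n\dto T$ at every null distribution in a class $\mathcal F$. If $\mathcal F$ contains a distribution supported on $q\ge2$ points, then the conclusion of Theorem \ref{main} holds at every $F\in\mathcal F$ with $r=K(q-1)$.
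\end{corollary}

\begin{remark}
\rm Consistency of a variance estimator is often automatic. Let $T_n=Y_n^\top\Gamma_n^{-1}Y_n$ be tight, where $Y_n$ has fixed length and the entries of $Y_n$ and of the symmetric matrix $\Gamma_n$ are polynomial statistics of bounded degree. Suppose that the eigenvalues of $\Gamma_n$ lie in a fixed compact subset of $(0,\infty)$ with probability tending to one. By Lemma \ref{bounded}, $\Gamma_n$ is then non-random up to $o_p(1)$, so \textbf{C1} holds.
\end{remark}

\begin{remark}\label{escape}
\rm The restrictions in \textbf{C1} and the condition at zero in \textbf{C2}(a) are needed.
\begin{itemize}
\item If the degree may tend to infinity, however slowly, polynomials in the energy statistic can approximate the increasing map that carries its null limit to $\chi^2_r$.
\item Without symmetry, the first observation can select one of infinitely many standardized linear statistics of the other observations. The limit is normal, and infinitely many directions are visible.
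\item A denominator that stays random in the limit can give a normal law without this loss of power, as in the sample-splitting statistic of Shekhar, Kim and Ramdas (\cite{SKR}).
\item The Cram\'er--von Mises statistic for continuous data satisfies all of \textbf{C1} and \textbf{C2}(a) except the condition at zero.
\end{itemize}
\end{remark}

\section{Detection boundary of the JEL test}
Let $U_{n_k}$ be the average distance between distinct observations of the $k$th sample, and let $U_n$ be the same average for the pooled sample. Put
$$\Delta_k=\E U_{n_k},\qquad\bar\Delta=\sum_k\hat\alpha_k\Delta_k,\qquad\bar U=\sum_k\hat\alpha_kU_{n_k},\qquad\hat S=U_n-\bar U.$$
The pooled jackknife pseudo-values are $\hat V_i=nU_n-(n-1)U_{n-1}^{(-i)}$. Their empirical log-likelihood ratio is
$$\ell_0(\theta)=-2\log\max\Big\{\prod_{i=1}^nnp_i:\ p_i\ge0,\ \sum_ip_i=1,\ \sum_ip_i\hat V_i=\theta\Big\},$$
with $\ell_0(\theta)=\infty$ if there are no such weights. Define $\ell_k$ in the same way from the $k$th sample alone. For $c_n\ge1$, let
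\begin{equation}\label{Rc}
-2\log R(c_n)=\min_\theta\Big\{\ell_0\big(\theta-(c_n-1)\hat S\big)+\sum_{k=1}^K\ell_k(\theta)\Big\}.
\end{equation}
The statistic of \cite{Sang} is the case $c_n=1$. A larger $c_n$ shifts the pooled pseudo-values by a term that is negligible under $H_0$ when $c_n=o(\sqrt n)$. This is the power enhancement device of Fan, Liao and Yao (\cite{FLY}).

For $X\sim F$, define $g(x)=\E\|x-X\|$ and $\sigma^2=4\Var g(X)$, and assume
\begin{itemize}
\item \textbf{C4.} $\E\|X\|^2<\infty$ and $\sigma^2>0$. Each $F_k$ may depend on $n$ and converges weakly to $F$, with $\int\|x\|^2dF_k\to\E\|X\|^2$.
\end{itemize}

\begin{theorem}\label{jel}
Assume \textbf{C3} and \textbf{C4}, and let $1\le c_n=o(\sqrt n)$. Suppose that
$$\sigma^{-2}\sum_kn_k(\Delta_k-\bar\Delta)^2\to\lambda\in[0,\infty],\qquad c_n\sqrt n\,S\to s\in[0,\infty].$$
If $\lambda$ and $s$ are finite, then
$$-2\log R(c_n)\dto\chi^2_{K-1}(\lambda)+\frac{s^2}{2\sigma^2},$$
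where $\lambda$ is the noncentrality parameter. Otherwise $-2\log R(c_n)\to\infty$ in probability.
\end{theorem}
\begin{proof}See the Appendix.\end{proof}

Under $H_0$ we have $\lambda=s=0$, so Wilks' theorem holds for every permitted $c_n$. When the $\Delta_k$ are equal, as they are under any location alternative, the original test needs $S^{1/2}$ to be of order at least $n^{-1/4}$.

\begin{remark}
\rm Given any $\omega_n\to\infty$ with $\omega_n\le n$, take $c_n=(n/\omega_n)^{1/2}$. The modified test then has power tending to one under all alternatives that satisfy \textbf{C3}, \textbf{C4} and $nS\ge\omega_n$. By Corollary \ref{rate}, if $F$ has infinite support, no test that satisfies \textbf{C1} and has a chi-square limit does this for all sequences $\omega_n$ at once. It also follows that no universal growth rate can be given for $C_n$ in Theorem \ref{main}.
\end{remark}

\section{Numerical comparison}
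We report no new simulations, but Theorem \ref{jel} can be checked against Table 3 of \cite{Sang}. One design there has $d=1$, $n_1=n_2=n_3=50$, and normal populations with unit variance and means $0,a,2a$. In this case
$$\sigma^2=\frac43+\frac{8\sqrt3-16}{\pi}\approx0.651,\qquad S\sim\frac{2a^2}{3\sqrt\pi}\quad(a\to0).$$
Hence $nS^2/(2\sigma^2)\approx16.3a^4$, and the local approximation to the power at level $0.05$ is $\min\{1,\,0.05\exp(8.15a^4)\}$.

\begin{center}
\begin{tabular}{lccccc}\hline\hline
$a$&0&0.2&0.4&0.6&0.8\\\hline
Local approximation&.050&.051&.062&.144&1.00\\
JEL test, simulated in \cite{Sang}&.057&.060&.074&.175&.569\\
Energy test, simulated in \cite{Sang}&.042&.362&.930&1.00&1.00\\\hline\hline
\end{tabular}
\end{center}
The fourth power of $a$ accounts for the flat part of the JEL power curve. The approximation overshoots at $a=0.8$, where the populations are no longer close.

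\section{Conclusion}
For asymptotically polynomial statistics, the degrees of freedom in Wilks' theorem bound the number of directions that a test can see at the root-$n$ scale. The weak location power reported in \cite{Sang} therefore cannot be removed by changing the kernels, under the symmetry conditions of Corollary \ref{location}. The detection rate can be improved from $n^{-1/4}$ to any rate slower than $n^{-1/2}$, and no further.

Our theorem does not cover JEL statistics whose jackknife variance stays random in the limit, as it can for degenerate constraints. We do not know whether such a statistic can have an exact chi-square limit together with root-$n$ power in all directions.

\section{Appendix}
Fix a bound $m\ge1$ on the degree.

\begin{lemma}\label{stable}
Let $T_n(\xi)$ be tight and have degree at most $m$ in independent variables $\xi=(\xi_1,\dots,\xi_n)$. Obtain $\xi^*$ by replacing each variable, independently with probability $\epsilon_n\to0$, by an independent copy. Then $T_n(\xi)-T_n(\xi^*)\to0$ in probability.
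\end{lemma}
\begin{proof}
Take two independent copies $\xi^+$ and $\xi^-$ of $\xi$. For $z\in\{-,+\}^n$ put $f(z)=T_n(\xi_1^{z_1},\dots,\xi_n^{z_n})$. Given $\xi^\pm$, this is a multilinear polynomial of degree at most $m$. Let $z$ be uniform, and obtain $z^*$ by flipping each sign with probability $\epsilon_n$. Then $(f(z),f(z^*))$ has the law of $(T_n(\xi),T_n(\xi^*))$.

Write $\E_z$ for expectation given $\xi^\pm$, and put $v=\E_zf^2$. Bonami's lemma (\cite{OD}, Chapter 9) states that $\E_zf^4\le9^mv^2$. By the Paley--Zygmund inequality, $f(z)^2\ge v/2$ with conditional probability at least $9^{-m}/4$. Since $f(z)$ is tight, $v=O_p(1)$. The Walsh expansion of $f$ now gives
$$\E_z\{f(z)-f(z^*)\}^2=2\sum_{|I|\le m}\hat f(I)^2\{1-(1-2\epsilon_n)^{|I|}\}\le4m\epsilon_nv=o_p(1).$$
\end{proof}

The next lemma extends the fact that a bounded infinitely divisible law is degenerate. A related statement for bounded polynomials on the discrete cube is in \cite{DFKO}. The counting step (\ref{box}) goes back to Erd\H os (\cite{Erdos}).

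\begin{lemma}\label{bounded}
Let $D_n$ be polynomial statistics of degree at most $m$ in $K$ independent i.i.d.\ samples with arbitrary distributions. If $P(|D_n|>b)\to0$ for a constant $b$, then $D_n-D_n'\to0$ in probability, where $D_n'$ is an independent copy of $D_n$.
\end{lemma}
\begin{proof}
Fix $N\ge m$. Split the $k$th sample into $N$ parts of size $\lfloor n_k/N\rfloor$ and a remainder. Let the block $B_j$ consist of the $j$th parts of all samples, and let $\zeta$ consist of the remainders. The blocks are i.i.d.\ and independent of $\zeta$. Each term of $D_n$ involves at most $m$ blocks. Averaging over permutations of the blocks gives
$$D_n=\binom Nm^{-1}\sum_{|I|=m}\phi(\zeta;B_I),$$
where $\phi$ is symmetric in its $m$ block arguments.

We first show that $P(|\phi|>b')\to0$, where $b'=(2m)^mb$ does not depend on $N$. Keep $\zeta$, and generate $mN$ i.i.d.\ blocks in groups $G_1,\dots,G_m$ of size $N$. Let $\Omega_n$ be the event that $|D_n|\le b$ for every choice of $N$ of these blocks. Since $N$ is fixed, $P(\Omega_n)\to1$. On $\Omega_n$, averaging over $N$-subsets shows that every set $G$ of at least $N$ blocks satisfies
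$$\Big|\sum_{I\subset G,\,|I|=m}\phi(\zeta;B_I)\Big|\le b\binom{|G|}m.$$
Call $I$ transversal if it contains exactly one block from each group, and put $G_J=\bigcup_{j\in J}G_j$. By inclusion and exclusion, on $\Omega_n$,
$$\Big|\sum_{I\text{ transversal}}\phi(\zeta;B_I)\Big|=\Big|\sum_{J\subset\{1,\dots,m\}}(-1)^{m-|J|}\sum_{I\subset G_J,\,|I|=m}\phi(\zeta;B_I)\Big|\le b'N^m.$$
So on $\Omega_n$ the $N^m$ transversal values cannot all exceed $b'$.

Given $\zeta$ and all the other groups, the blocks of one group are i.i.d. Applying Jensen's inequality once for each group, we obtain
\begin{equation}\label{box}
P(\phi>b')^{N^m}\le P\{\phi(\zeta;B_I)>b'\text{ for all transversal }I\}\le P(\Omega_n^c)\to0.
\end{equation}
The same argument applies to $-\phi$.

Truncating $\phi$ at $\pm b'$ therefore changes $D_n$ only with vanishing probability. By Hoeffding's variance bound for $U$-statistics, the truncated statistic has variance at most $m{b'}^2/N$ given $\zeta$. Thus redrawing all observations outside the remainder changes $D_n$ by more than $\eta$ with probability at most $2m{b'}^2/(N\eta^2)+o(1)$. Do this twice, with two disjoint choices of the remainder positions. The final data are independent of the original data, so
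$$\limsup_nP(|D_n-D_n'|>2\eta)\le\frac{4m{b'}^2}{N\eta^2}.$$
Now let $N\to\infty$.
\end{proof}

We next consider all local alternatives together. Let $\mathcal H$ be the vector space of sequences of scores $h=(h^{(n)})$ with $\sup_n\|h^{(n)}\|_\infty<\infty$. We omit the index $n$ where no confusion can arise. To avoid repeated extraction of subsequences, fix a free ultrafilter $\mathcal U$ on the index set, and put $\|h\|_2=\lim_{\mathcal U}\|h^{(n)}\|_2$. Tight sequences of laws on Euclidean spaces converge along $\mathcal U$. Any finite collection of these limits is realized along an ordinary subsequence, so the usual limit theorems apply.

Assume \textbf{C1} and \textbf{C2}. For $h\in\mathcal H$, a Taylor expansion under $P_0$ gives
$$\log\frac{dP_h}{dP_0}=W_n(h)-\frac12\|h^{(n)}\|_2^2+o_p(1),\qquad W_n(h)=\sum_kn_k^{-1/2}\sum_{l=1}^{n_k}h_k(X^k_l).$$
By the Lindeberg theorem, $P_h$ is contiguous to $P_0$. Along $\mathcal U$, the finite-dimensional laws of $(T_n,W_n)$ converge to those of $(T,W)$, where $W$ is a linear centered Gaussian process with $\Var W(h)=\|h\|_2^2$. By Le Cam's third lemma (\cite{vdV}, Theorem 6.6), the limit law of $T_n$ under $P_h$ is
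\begin{equation}\label{third}
L_h(B)=\E\big[1_B(T)\exp\{W(h)-\|h\|_2^2/2\}\big].
\end{equation}
Hence $L_h$ is continuous in $h$ for the total variation distance. H\"older's inequality gives, for every $\eta>0$,
\begin{align}
L_h(B)&\le L_0(B)^{1/2}\exp\{\|h\|_2^2/2\},\label{upper}\\
L_h(B)&\ge L_0(B)^{1+\eta}\exp\{-(1+\eta)\|h\|_2^2/(2\eta)\}.\label{lower}
\end{align}

\begin{lemma}\label{couple}
There is a real process $\{\Theta(h):h\in\mathcal H\}$ with the following properties.
\begin{itemize}
\item[(i)] $\Theta(h)$ has the law $L_h$.
\item[(ii)] For all $h,v\in\mathcal H$, $\sum_{j=0}^{m+1}(-1)^j\binom{m+1}j\Theta(h+jv)=0$ almost surely.
\item[(iii)] If a finite linear combination of values of $\Theta$ is a bounded random variable, then it is almost surely constant.
\end{itemize}
\end{lemma}
\begin{proof}
By contiguity, we may replace $T_n$ by $T_n^*$, and it is tight under every $P_h$. Put $\epsilon=(\min_kn_k)^{-1/4}$. Draw an array $X$ from $P_0$, and independently reserve each position with probability $\epsilon$.

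For $h\in\mathcal H$, put $u_k=h_k/\sqrt{n_k}$. For large $n$ we have $|u_k|\le\epsilon\le1/2$. Call an array an \emph{$h$-version} if it agrees with $X$ at the unreserved positions and if, given $X$ and the reserved set, its reserved entries are independent with law $(1+u_k/\epsilon)\,dF$ in sample $k$. Every $h$-version has the law $P_h$.

We claim that any two $h$-versions $Y$ and $Y'$ satisfy
\begin{equation}\label{version}
T_n(Y)-T_n(Y')\to0\quad\text{in probability}.
\end{equation}
Using fresh randomness, keep an unreserved position of sample $k$ with probability
$$\frac{(1-2\epsilon)\{1+u_k(x)\}}{1-\epsilon}\le1,$$
where $x$ is its value. Keep no reserved position. For a position $i$ of sample $k$,
$$P(i\text{ is kept},\ Y_i\in dx)=(1-2\epsilon)\{1+u_k(x)\}\,dF(x).$$
So the kept set is independent of $Y$, and each position is kept with probability $1-2\epsilon$. The same is true for $Y'$. Let $Y^*$ agree with $X$ on the kept set and have fresh entries from $(1+u_k)\,dF$ elsewhere. Lemma \ref{stable} applies to both $(Y,Y^*)$ and $(Y',Y^*)$, which proves (\ref{version}).

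Choose one $h$-version $X^h$ for each $h$, conditionally independently given $X$ and the reserved set. Let $\Theta$ be a process whose finite-dimensional laws are the limits along $\mathcal U$ of those of $\{T_n(X^h)\}$. Then (i) holds.

For (ii), give each reserved position an independent uniform label in $\{1,\dots,m+1\}$. For $J\subset\{1,\dots,m+1\}$, let $Y^J$ take its entries from $X^{h+(m+1)v}$ at positions with label in $J$, and from $X^h$ elsewhere. Then $Y^J$ is an $(h+|J|v)$-version. Each term of $T_n$ involves at most $m$ positions, so it misses at least one label. Therefore
$$\sum_J(-1)^{|J|}T_n(Y^J)=0.$$
Together with (\ref{version}), this gives (ii).

For (iii), fix finitely many scores and collect at each position the entries of the corresponding arrays. These vectors are independent over positions and identically distributed within each sample. A linear combination of the $T_n(X^h)$ is a polynomial statistic of degree at most $m$ in these vectors. If its limit is bounded, Lemma \ref{bounded} shows that two independent copies of the limit coincide. The limit is then constant.
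\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
\emph{Step 1: $\Theta$ is a polynomial.} Fix $e_1,\dots,e_p\in\mathcal H$, and write $z\cdot e=\sum_iz_ie_i$. By Lemma \ref{couple}(ii), almost surely the function $z\mapsto\Theta(z\cdot e)$ on $\mathbb Q^p$ is a polynomial of degree at most $m$ along every two-sided arithmetic progression, and hence along every rational line. By Lagrange interpolation in one coordinate after another, it is the restriction of a random polynomial $\pi$ on $\R^p$. By continuity, $\pi(z)$ has the law $L_{z\cdot e}$ for every real $z$.

\emph{Step 2: its degree and leading part.} Assume \textbf{C2}(a). Every $L_h$ is carried by $[0,\infty)$, so almost surely $\pi\ge0$ on $\R^p$. Take $p=1$ and $e_1=h$. For $b>\|h\|_2^2/c$, inequality (\ref{upper}) gives
$$P\{\pi(j)>bj^2\}\le(\E e^{cT})^{1/2}\exp\{-j^2(cb-\|h\|_2^2)/2\}\to0\qquad(j\to\infty).$$
So $\pi$ has degree at most two, and its coefficient of $z^2$,
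$$M(h)=\tfrac12\{\Theta(h)+\Theta(-h)\}-\Theta(0),$$
lies in $[0,\|h\|_2^2/c]$ almost surely. By Lemma \ref{couple}(iii), $M(h)$ is not random. Since $\pi\ge0$, its discriminant is not positive, and so
\begin{equation}\label{root}
\big|\Theta(h)^{1/2}-\Theta(0)^{1/2}\big|\le M(h)^{1/2}.
\end{equation}

For general $p$, apply this on every rational line through the origin. It follows that
$$\pi(z)=z^\top Az+2\beta^\top z+\Theta(0),$$
where $\beta$ is random, $A$ is non-random and positive semidefinite, and $z^\top Az=M(z\cdot e)$ for rational $z$. In particular, $M^{1/2}$ satisfies the triangle inequality. It is continuous because $M(h)\le\|h\|_2^2/c$. Thus the identity extends to real $z$, and $M$ is a bounded positive semidefinite quadratic form on $\mathcal H$.

\emph{Step 3: $M$ has rank at most $r$.} Otherwise we can take $p=r+1$ and choose $e_1,\dots,e_p$ so that $A$ is the identity. Then
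$$\pi(z)=\|z+\beta\|^2+\min\pi\ge\|z+\beta\|^2.$$
Whatever $\beta$ is, the set $\{\pi\le t\}$ lies in a ball of radius $t^{1/2}$. By Fubini's theorem,
$$\int_{\|z\|\le1}L_{z\cdot e}([0,t])\,dz=\E\,{\rm vol}\{z:\|z\|\le1,\ \pi(z)\le t\}=O(t^{(r+1)/2}).$$
By (\ref{lower}) and \textbf{C2}(a), for small $t$ the left side is at least a positive constant times $t^{r(1+\eta)/2}$. Taking $\eta<1/r$ and letting $t\downarrow0$ gives a contradiction.

\emph{Step 4: the case \textbf{C2}(b).} With $p=1$ and $e_1=h$, inequality (\ref{upper}) now gives $P\{|\pi(j)|>bj\}\to0$ for $b>\|h\|_2/\sqrt c$. So $\pi$ is affine, with slope $a(h)=\Theta(h)-\Theta(0)$ bounded by $\|h\|_2/\sqrt c$. By Lemma \ref{couple}(iii) the slope is not random. As in Step 2, $a$ is a bounded linear functional on $\mathcal H$. Put $M=a^2$.

\emph{Step 5: conclusion.} In both cases $M$ is a bounded positive semidefinite form of rank at most $r$, and $M(h)=0$ implies $L_h=L_0$. Modulo sequences of norm zero, $\mathcal H$ is a subspace of the ultraproduct of the spaces $H$. This is a Hilbert space whose elements are represented by $L^2$-bounded sequences (\cite{Heinrich}). By the Riesz representation theorem, there are such sequences $a_1,\dots,a_r$ with
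$$M(h)=\lim_{\mathcal U}\sum_{j=1}^r\langle a_j^{(n)},h^{(n)}\rangle^2,\qquad h\in\mathcal H.$$

Let $\delta_n(h)$ be the L\'evy distance between $L_0$ and the law of the original statistic $T_n$ under $P_h$. For $C>0$, put
$$\rho_n(C)=\inf_{\dim V\le r}\ \sup\{\delta_n(h):h\perp V,\ \|h\|_\infty\le C\}.$$
Take $V$ to be the span of the $a_j^{(n)}$, and choose $h^{(n)}$ within $1/n$ of the supremum. This sequence has $M(h)=0$, so $\lim_{\mathcal U}\rho_n(C)=0$. The numbers $\rho_n(C)$ do not depend on $\mathcal U$, and $\mathcal U$ was arbitrary. Hence $\rho_n(C)\to0$ for every $C$. It follows that $\rho_n(C_n)\to0$ when $C_n\to\infty$ slowly enough. Choose $V_n$ within $1/n$ of the infimum.
\end{proof}

\begin{proof}[Proof of Corollary \ref{rate}]
We may assume that $C_n=o(\sqrt n)$. Fix a space $E$ spanned by $r+1$ bounded centered functions that are linearly independent in $L^2(F)$. There is $f_n\in E$ with $\|f_n\|_\infty=C_n$ and $(f_n,0,\dots,0)\perp V_n$. Theorem \ref{main} applies to this score. The form
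$$f\mapsto-\iint\|x-y\|f(x)f(y)\,dF(x)\,dF(y)$$
is positive definite on $E$, and all norms on $E$ are equivalent. Hence $S=\hat\alpha_1(1-\hat\alpha_1)\mathcal E(F_1,F)$ is at least a positive constant times $C_n^2/n$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{location}]
Fix $\mathcal U$, and restrict $M$ and $L_h$ to constant sequences. They extend by continuity to all of $H$. By (\ref{root}), or by Step 4, $M(h)=0$ still implies $L_h=L_0$.

Let $f$ be the density of $F$. The location model is differentiable in quadratic mean, with score
$$h_k^\delta=-\sqrt{\alpha_k}\,\delta_k^\top\nabla f/f.$$
By local asymptotic normality (\cite{vdV}, Theorem 7.2), the limit law of $T_n$ along $\mathcal U$ under the stated shifts is (\ref{third}) with $h=h^\delta$.

For bounded $h$, the laws $L_{jh}$ determine $M(h)$. Indeed, $M(h)$ is the limit of $\Theta(jh)/j^2$ in case (a), and of $\Theta(jh)^2/j^2$ in case (b). Therefore $M$ inherits every symmetry of these laws. In particular, $M(h^\delta)$ is unchanged when the same orthogonal matrix is applied to all the $\delta_k$. Consequently
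$$M(h^\delta)=\sum_{j,k}B_{jk}\,\delta_j^\top\delta_k$$
for a positive semidefinite $K\times K$ matrix $B$. This form has rank $d\cdot{\rm rank}\,B$, which is at most $r$.

Under (i), this forces $B=0$. Under (ii), $B$ commutes with all permutation matrices. A common shift leaves the law of $T_n$ unchanged, so $L_{jh^\delta}=L_0$ for all $j$ when $\delta_1=\dots=\delta_K$. This implies $M(h^\delta)=0$ for such $\delta$. To see this, let $h$ be bounded. The Cauchy--Schwarz inequality in (\ref{third}), with $L_{jh^\delta}=L_0$ as the reference law, gives (\ref{upper}) for $L_{jh}$ with $j\|h-h^\delta\|_2$ in place of $j\|h\|_2$. Step 2 or Step 4 then gives $M(h)\le\|h-h^\delta\|_2^2/c$, and we let $h\to h^\delta$. Thus $B$ annihilates the constant vector and is a multiple of the centering matrix. Its rank is $0$ or $K-1$, and $r<(K-1)d$ again forces $B=0$.

In both cases the limit law is $L_0$ along every $\mathcal U$, and hence along the whole sequence.
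\end{proof}

\begin{proof}[Proof of Corollary \ref{table}]
At the distribution with $q$ support points, symmetrization shows that $T_n^*$ is a polynomial of degree at most $m$ in the cell counts. Write $T_n^*=p_n(Z_n)$, where the standardized counts $Z_n$ converge in law to a standard normal vector $Z$ in $\R^r$, with $r=K(q-1)$.

The coefficients of $p_n$ are bounded. Otherwise we could divide by the largest coefficient and pass to a subsequence. Tightness would then give a nonzero polynomial that vanishes at $Z$ almost surely, which is impossible. Hence $T$ has the law of $p(Z)$ for a polynomial $p$.

Since $T$ is bounded below and has an exponential moment, $p$ is bounded below and has degree at most two. It therefore attains its minimum $t_0$. The set $\{p\le t_0+t\}$ contains a ball around a minimizer with radius proportional to $t^{1/2}$. So $T-t_0$ satisfies \textbf{C2}(a). Apply Theorem \ref{main} to $T_n-t_0$ at each $F\in\mathcal F$.
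\end{proof}

\begin{proof}[Proof of Theorem \ref{jel}]
Let $\hat F$ be the pooled empirical distribution. Direct calculation gives
$$\hat V_i=U_n+\frac{2(n-1)}{n-2}\Big\{\frac n{n-1}\int\|X_i-y\|\,d\hat F(y)-U_n\Big\}.$$
By \textbf{C4}, the squared norms of the observations are uniformly integrable. So $\hat F$ converges to $F$ in probability, weakly and with second moments, and $\max_i\|X_i\|=o_p(\sqrt n)$. Since $y\mapsto\|x-y\|$ is $1$-Lipschitz, $\int\|x-y\|\,d\hat F(y)\to g(x)$ uniformly in $x$, in probability. Hence the pseudo-values have mean $U_n$, sample variance $\sigma^2+o_p(1)$ and maximum absolute value $o_p(\sqrt n)$. The same holds within each sample.

These are the conditions for the quadratic expansion of the empirical likelihood for a mean (\cite{Owen}, proof of Theorem 1). They give
\begin{equation}\label{quad}
\ell_0(U_n+u/\sqrt n)\to u^2/\sigma^2,\qquad\ell_k(U_{n_k}+u/\sqrt n)\to\alpha_ku^2/\sigma^2
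\end{equation}
in probability, uniformly for bounded $u$. Each $\ell_k$ is convex and vanishes at the mean of its pseudo-values. By the Hoeffding decomposition and the Lindeberg theorem, the independent variables $\sqrt{n_k}(U_{n_k}-\Delta_k)$ converge in law to $N(0,\sigma^2)$.

Let $U_{jk}$ be the average distance between samples $j$ and $k$. Then
$$\hat S=\frac n{n-1}\sum_{j<k}\hat\alpha_j\hat\alpha_k\,(2U_{jk}-U_{n_j}-U_{n_k}).$$
The $(j,k)$ term in parentheses has mean $\mathcal E(F_j,F_k)$. Its first-order projections are given, up to sign and centering, by $2\psi$, where $\psi(x)=\int\|x-y\|\,d(F_k-F_j)(y)$. The Cauchy--Schwarz inequality for the quadratic form defining $\mathcal E$ yields
$$|\psi(x)-\psi(x')|^2\le2\|x-x'\|\,\mathcal E(F_j,F_k).$$
The degenerate parts have variance $O(n^{-2})$. Therefore
$$\hat S=S+O_p\big((S/n)^{1/2}+n^{-1}\big).$$
Now $c_n/\sqrt n\to0$ and $c_nS^{1/2}=(c_n\sqrt nS)^{1/2}(c_n/\sqrt n)^{1/2}$. It follows that $c_n\sqrt n\,\hat S\to s$ in probability, whether $s$ is finite or not.

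The $K+1$ terms in (\ref{Rc}) vanish at $\bar U+c_n\hat S$ and at $U_{n_1},\dots,U_{n_K}$, respectively. If $\lambda$ and $s$ are finite, these points lie within $O_p(n^{-1/2})$ of each other. By convexity, the minimum is attained in their convex hull. So (\ref{quad}) gives
\begin{align}
-2\log R(c_n)&=\sigma^{-2}\min_\theta\Big\{n(\bar U+c_n\hat S-\theta)^2+\sum_kn_k(U_{n_k}-\theta)^2\Big\}+o_p(1)\nonumber\\
&=\sigma^{-2}\sum_kn_k(U_{n_k}-\bar U)^2+\frac{nc_n^2\hat S^2}{2\sigma^2}+o_p(1).\label{expansion}
\end{align}
The first term converges in law to $\chi^2_{K-1}(\lambda)$, and the second converges in probability to $s^2/(2\sigma^2)$.

If $\lambda$ or $s$ is infinite, then $\sqrt n$ times the diameter of the $K+1$ points tends to infinity in probability. Fix $u>0$. With probability tending to one, every $\theta$ is farther than $u/\sqrt n$ from one of these points. Convexity and (\ref{quad}) then give $-2\log R(c_n)\ge u^2\min_k\alpha_k/\sigma^2+o_p(1)$. Since $u$ is arbitrary, the statistic tends to infinity.
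\end{proof}

\end{document}
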